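# Gluing Causal Models One Mechanism at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Causal Bayesian Networks (CBNs) that overlap, or that describe one system at different resolutions, can sometimes be merged canonically. Englberger and Dhami [2026] prove three theorems of this kind. They construct pushouts of causal submodels, pullbacks of causal abstractions, and pushouts of causal abstractions. We give shorter, self-contained proofs of all three at full strength. Both kinds of morphism can be recognized one mechanism at a time, so after two short summations no further calculation with interventional distributions is needed. The largest simplification concerns submodels. There, an asymmetry in the hypotheses and an equivalence relation on descendants replace the original analysis of paths and conditional distributions.

## 1 INTRODUCTION

A CBN assigns a distribution to every intervention, and a map between CBNs has to respect all of these distributions. The network itself, however, is specified by one mechanism per variable. This suggests a question: *Can the universal property of a merged causal model be checked on its mechanisms alone?*

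As an example, suppose that one study models the effect of a dose on blood concentration, and another models the effect of concentration on recovery. The natural merged model is a chain of three variables. To show that it is canonical, we must embed it in every model that contains both studies. Such a model may have further variables, values and edges. The task is to show that none of these disturbs the three mechanisms of the chain or creates a new confounder.

Englberger and Dhami [2026], henceforth ED, have one main theorem for each of three situations. With $\hookrightarrow$ denoting a submodel and $\twoheadrightarrow$ an abstraction, these are:

1. a shared submodel, $M_1\hookleftarrow M_0\hookrightarrow M_2$;
2. a shared abstraction, $M_1\twoheadrightarrow M_3\twoheadleftarrow M_2$;
3. a shared refinement, $M_1\twoheadleftarrow M_0\twoheadrightarrow M_2$.

Our contribution is a simpler proof of each theorem, with the same merged model and no additional hypothesis. The proofs rely on no outside result and never condition on an event. They also close a gap in the original treatment of confounders in the first theorem (Example 1).

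## 2 RELATED WORK

The categories, constructions and theorems are due to ED, whose proofs are the only earlier ones we know. We reuse four of their ideas and prove each in the form needed:

- the uniqueness of gates, which is claim (G) in their proof of Theorem 1;
- their argument that the mediating node map is injective;
- their co-singleton criterion (their Lemma 7.10, our Lemma 4.2);
- changing one block of values at a time, as in their proof of Theorem 3.

Remark 7.1 describes which parts of their proofs become unnecessary.

The abstractions considered here descend from those of Rubenstein et al. [2017] and Beckers and Halpern [2019]. Englberger and Dhami [2025] treat abstractions as natural transformations and observe that naturality can be tested on mechanisms. Lorenz and Tull [2026] study mechanism-level abstraction in a more general setting, where it is stronger than constructive abstraction.

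Our criterion for submodels rests on the familiar fact that marginalizing onto a causally sufficient set gives a CBN again; see Evans [2016] and Janzing and Garrido Mejia [2022]. Janzing [2018] merges two causally sufficient cause-effect pairs into a chain, a three-variable precursor of Theorem 1. Our Lemma 7.3 is an elementary two-path case of the theory of disjoint paths [Menger, 1927, Perfect, 1968]. We claim no novelty for these ingredients, only for the shorter arguments assembled from them.

## 3 BACKGROUND

### 3.1 CATEGORIES AND GRAPHS

A *cocone* on morphisms $f_i:M_0\to M_i$, $i=1,2$, is a pair $e_i:M_i\to X$ with $e_1f_1=e_2f_2$. A cocone $h_i:M_i\to P$ is a **pushout** if for every cocone $(e_i)$ there is exactly one $m:P\to X$ with $mh_i=e_i$. Reversing all arrows defines *cones* and **pullbacks**.

All paths are directed, and $u\rightsquigarrow v$ denotes a path from $u$ to $v$. A triple $(r;a,b)$ of distinct nodes is a **fork** if there are paths $r\rightsquigarrow a$ and $r\rightsquigarrow b$ that share only $r$. We call these paths its *legs* and $a,b$ its *tips*. In ED's terminology, $r$ is a confounder of $a$ and $b$.

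### 3.2 CAUSAL BAYESIAN NETWORKS

A CBN $M$ consists of a finite directed acyclic graph (DAG) on a node set $V$, finite domains $D_v$, and mechanisms $p(x_v\mid x_{\mathrm{pa}(v)})$. For $S\subseteq V$ put $D_S=\prod_{v\in S}D_v$, and write $D=D_V$. For $x\in D$ let

$$k_S(x)=\prod_{v\in S}p(x_v\mid x_{\mathrm{pa}(v)}).$$

Summing in reverse topological order gives $\sum_{x_S}k_S(x)=1$. Thus, for fixed values outside $S$, the function $k_S$ is a distribution on $D_S$, which we denote by $K_S(x)$. It is the law of $S$ under the intervention that sets every other node to its value in $x$. Superscripts indicate the model.

Following ED, graphs are *minimal*: no edge can be deleted while keeping all interventional distributions. Since $K_v$ is an interventional distribution, this says that

$$u\to v\quad\Longleftrightarrow\quad K_v\text{ depends on }x_u.$$

An *ordered* CBN also carries a topological total order. To specify one, it therefore suffices to give ordered nodes, domains, and kernels $K_v$ that depend only on earlier coordinates. The graph is then determined.

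## 4 MORPHISMS OF CAUSAL BAYESIAN NETWORKS

We restate ED's Definitions 4–6, indexing each intervention by the set $T$ of nodes that it leaves free.

**Definition 1 (Causal submodel).** A morphism $M\to N$ in $\mathbf{CM}_{\mathrm{sub}}$ consists of an injective node map and an injective domain map at each node. Write these maps as inclusions, and put $A=V_M$ and $H=V_N\setminus A$. We require:

- **(S1)** Every edge of $M$ is an edge of $N$.
- **(S2)** Every fork of $N$ with both tips in $A$ is a fork of $M$.
- **(S3)** $\sum_{x_H}k^N_{T\cup H}(x_A,x_H)=k^M_T(x_A)$ for all $T\subseteq A$ and $x_A\in D^M$.

Condition (S2) is causal sufficiency, and (S3) is commutation with interventions. Values outside $D^M_T$ automatically receive probability zero, because the right side of (S3) already has total mass one.

**Definition 2 (Causal abstraction).** A morphism $M\to N$ in $\mathbf{CM}_{\mathrm{abs}}$, between ordered CBNs, consists of a monotone surjection $\eta:V_M\to V_N$ and surjections $\tau_w:D^M_{\eta^{-1}(w)}\to D^N_w$ for $w\in V_N$. Write $\tau_T=\prod_{w\in T}\tau_w$ and $\tau=\tau_{V_N}$. Every edge of $N$ must be the image of an edge of $M$, and

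$$(\tau_T)_*K^M_{\eta^{-1}(T)}=K^N_T\circ\tau\qquad\text{for all }T\subseteq V_N,\tag{A}$$

where the star denotes pushforward.

Morphisms are composed by composing their node and domain maps. We use only the immediate facts that (S1), (S2) and (A) pass to composites.

Let $A$ be a set of nodes of $N$. A node $z\in A$ is an **$A$-gate** of $v\notin A$ if some path from $v$ meets $A$ for the first time at $z$. Let $H_z$ be the set of nodes with $A$-gate $z$. All parents of $H_z\cup\{z\}$ lie in $H_z\cup A$, so

$$k_z^{N|A}(x_A):=\sum_{x_{H_z}}k^N_{H_z\cup\{z\}}(x)$$

is a function of $x_A$ alone. If all parents of $z$ lie in $A$, it equals $k^N_z$.

**Lemma 4.1 (Local criterion for submodels).** *Suppose that inclusions of the nodes and domains of $M$ into those of $N$ satisfy (S1) and (S2), and let $A=V_M$. Then each node outside $A$ has at most one $A$-gate. Moreover, (S3) holds if and only if $k_z^{N|A}=k_z^M$ on $D^M$ for every $z\in A$.*

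**Lemma 4.2 (Local criterion for abstractions).** *Let $M,N$ be ordered CBNs. A monotone surjection $\eta$ and surjections $\tau_w$ form an abstraction if and only if (A) holds for all singletons $T$.*

*Proofs.* See Section 7.2. $\square$

## 5 MERGING CAUSAL MODELS

The theorems are numbered as in ED. We write $G_i$ and $V_i$ for the graph and node set of $M_i$.

### 5.1 MERGING ALONG A COMMON SUBMODEL

Given submodel morphisms $f_i:M_0\to M_i$, rename nodes so that the node maps are inclusions and $V_1\cap V_2=V_0$. Put $U_i=V_i\setminus V_0$ and $G=G_1\cup G_2$. No edge of $G$ joins $U_1$ and $U_2$.

Call $v\in U_i$ *upstream* if $G_i$ has a path from $v$ to $V_0$. Let $S_i\subseteq V_i$ consist of the nodes of $U_i$ and their children.

**Theorem 1 (Pushouts in $\mathbf{CM}_{\mathrm{sub}}$).** *Assume:*

1. *$G$ is acyclic, and for $i=1,2$ every fork of $G$ with both tips in $V_i$ is a fork of $G_i$.*
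2. *In $M_1$ and $M_2$, the marginal distribution of each node has full support.*
3. *(a) Any $v_1\in U_1$ and $v_2\in U_2$ are both upstream, or $G$ has a path from one to the other. (b) No node of $V_0$ has parents in both $U_1$ and $U_2$; equivalently, $S_1\cap S_2=\emptyset$.*

*Then the domain maps of $f_1,f_2$ are bijections, and the pushout $P$ exists. It has graph $G$ and the domains of $M_1,M_2$, identified over $V_0$. Each node of $S_i$ carries its mechanism from $M_i$. At the remaining nodes the two mechanisms agree, and $P$ carries this common mechanism. The morphisms $M_i\to P$ are the inclusions.*

*Proof.* See Section 7.2. $\square$

ED require the path in 3(a) to run in one graph up to a shared node and in the other graph afterwards. Their hypothesis therefore implies ours.

**Example 1 (A fork across the overlap).** Let $V_0=\{o\}$. Let $G_1$ have edges $r\to a$, $a\to o$ and $r\to o$, and let $G_2$ have the single edge $o\to b$. Conditions 1 and 3 hold. In $G$, the triple $(r;a,b)$ is a fork and $a\rightsquigarrow o\rightsquigarrow b$, but $(r;o,b)$ is not a fork. Thus a tip cannot always be moved forward into the overlap, as is done in case (ii) of ED's verification of causal sufficiency. Step 4 of our proof avoids this inference.

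### 5.2 MERGING OVER A COMMON ABSTRACTION

Call an abstraction *trivial over* a node $c$ of its target if the fiber over $c$ is a single node and its domain map is a bijection. After relabeling, the abstraction is the identity over $c$.

**Theorem 2 (Pullbacks in $\mathbf{CM}_{\mathrm{abs}}$).** *Let $f_i=(\eta_i,\tau_i):M_i\to M_3$, $i=1,2$, be abstractions such that over each $c\in V_3$ at least one is trivial. Choose one that is, relabel it as the identity over $c$, and let $d(c)$ be the other index. Then the pullback $P$ exists and is given as follows.*

- ***Nodes, order and domains:*** *replace each $c$ by the ordered fiber $F_c=\eta_{d(c)}^{-1}(c)$, with its domains.*
- ***Projections:*** *over $c$, the map $p_j=(\pi_j,\theta_j):P\to M_j$ is the identity if $j=d(c)$, and is $f_{d(c)}$ otherwise.*
- ***Mechanisms:*** *$K^P_u=K_u^{M_{d(c)}}\circ\theta_{d(c)}$ for $u\in F_c$.*

*Proof.* See Section 7.2. $\square$

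The node set is the set pullback $V_1\times_{V_3}V_2$, and the mechanisms are those of ED's Eq. (5.1). By minimality, the graph is their pruned graph.

### 5.3 MERGING TWO ABSTRACTIONS OF ONE MODEL

The set pushout of two surjections with a common source is a quotient of that source. It is taken by the equivalence relation generated by having the same image under either map.

**Theorem 3 (Pushouts in $\mathbf{CM}_{\mathrm{abs}}$).** *Any two abstractions $f_i=(\eta_i,\tau_i):M_0\to M_i$ have a pushout $h_i=(g_i,\lambda_i):M_i\to P$, given as follows.*

- ***Nodes and order:*** *$V_P$ is the set pushout of $\eta_1,\eta_2$, ordered so that the quotient map $q=g_i\eta_i$ is monotone.*
- ***Domains:*** *$D^P_u$ is the set pushout of the two maps $D^{M_0}_{q^{-1}(u)}\to D^{M_i}_{g_i^{-1}(u)}$ given by $\tau_1,\tau_2$. Its quotient map is $\rho_u$ and its structure maps are $\lambda_{i,u}$. Thus $\rho:=\prod_u\rho_u=\lambda_i\tau_i$.*
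- ***Mechanisms:*** *$K^P_u$ is determined by $K^P_u\circ\rho=(\rho_u)_*K^{M_0}_{q^{-1}(u)}$.*

*Proof.* See Section 7.2, where we also recover ED's formula for the mechanisms. $\square$

## 6 CONCLUSION AND FUTURE WORK

All three merging theorems follow by comparing individual mechanisms. For abstractions, the remaining work concerns maps of finite sets. For submodels, it concerns gates and forks. The proof also shows that condition 1 of Theorem 1 is necessary once condition 3 holds (Remark 7.2). We do not determine exactly when pushouts of submodels or pullbacks of abstractions exist, and the local criteria may help with that question.

## 7 APPENDIX

### 7.1 ADDITIONAL REMARKS

**Remark 7.1 (Comparison with the original proofs).** For Theorem 1, ED verify commutation with interventions in two different ways. For the inclusions, they transport a partial sum through all three input models. For the mediating map, they prove path statements (U), (G), (F) and an input-purity claim, and then compute conditional distributions in a chain-rule induction.

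Here Lemma 4.1 serves both purposes. All nodes of one of the sets $U_i$ turn out to be upstream. This lets us decide in advance, for every cocone at once, which side supplies each mechanism. Step 5 then replaces (U), (F), input purity and the induction.

For Theorems 2 and 3 we follow ED's strategy more closely. A direct summation replaces their marginal-and-conditional induction for Lemma 4.2. Treating mechanisms as functions of the full configuration removes the preliminary graphs, the parent-set identity in their Step (2c), the locality argument in their Step (1b), and the separate proofs of edge reflection.

**Remark 7.2 (Necessity of condition 1).** Step 3 below uses only condition 3 to embed $G$ in the graph of any cocone $X$. If a cocone exists, $G$ is therefore acyclic. Each fork of $G$ with tips in $V_i$ is then a fork of $X$, and hence of $G_i$. So, under conditions 2 and 3, the pushout exists if and only if condition 1 holds.

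### 7.2 PROOFS

**Proof of Lemma 4.1.** Suppose that two paths from $v\notin A$ first meet $A$ at distinct nodes $a,b$, and stop them there. Their last common node $r$ lies outside $A$, and $(r;a,b)$ is a fork. This contradicts (S2), so gates are unique.

Hence $H$ is the disjoint union of the sets $H_z$ and the set $R$ of nodes without a gate. Fix $T\subseteq A$ and $x_A$. Recall that the parents of $H_z\cup\{z\}$ lie in $H_z\cup A$. In $k^N_{T\cup H}$, the coordinates $x_R$ therefore occur only in the factor $k^N_R$, which sums to one. The remaining sum splits over the sets $H_z$:

$$\sum_{x_H}k^N_{T\cup H}
=\prod_{z\in T}\Big(\sum_{x_{H_z}}k^N_{H_z\cup\{z\}}\Big)\prod_{z\in A\setminus T}\Big(\sum_{x_{H_z}}k^N_{H_z}\Big)
=\prod_{z\in T}k_z^{N|A}.$$

Since $k^M_T=\prod_{z\in T}k^M_z$, condition (S3) holds for all $T$ exactly when the individual factors agree. $\square$

**Proof of Lemma 4.2.** Necessity is clear, so assume (A) for singletons. Fix $T$, the values of $x$ outside $\eta^{-1}(T)$, and $y\in D^N$ agreeing with their image outside $T$. We must show that

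$$\sum\ \prod_{w\in T}k^M_{\eta^{-1}(w)}(x)=\prod_{w\in T}k^N_w(y),$$

where the sum runs over $x_{\eta^{-1}(w)}\in\tau_w^{-1}(y_w)$ for each $w\in T$.

Sum first over the fiber of the last node $w$ of $T$. By monotonicity, its coordinates occur only in the factor indexed by $w$. Every other fiber is mapped to its value in $y$, so (A) for $\{w\}$ evaluates this sum as $k^N_w(y)$. Pull out this constant and repeat with the preceding node of $T$. This proves (A).

Now let $w'\to w$ be an edge of $N$, so that $K^N_w$ depends on $y_{w'}$. As $\tau$ is a product of surjections, $K^N_w\circ\tau$ depends on a coordinate in $\eta^{-1}(w')$. By (A), so does $K^M_{\eta^{-1}(w)}$. Hence $M$ has an edge from $\eta^{-1}(w')$ to $\eta^{-1}(w)$. $\square$

The proof of Theorem 1 needs one fact about DAGs.

**Lemma 7.3 (Branches).** *Fix a node $r$ of a finite DAG. For proper descendants $a,b$ of $r$, write $a\sim b$ if $(r;a,b)$ is not a fork. Then $\sim$ is an equivalence relation, and each class is connected when edge directions are ignored.*

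*Proof.* Reflexivity and symmetry are clear. Let $(r;a,b)$ be a fork and $o$ a proper descendant of $r$. On a path $r\rightsquigarrow o$, take the last node $y$ that lies on either leg, say on the leg to $a$. Follow that leg to $y$ and then the path to $o$. The result meets the other leg only at $r$, so $(r;o,b)$ is a fork. Thus $a\not\sim b$ implies $a\not\sim o$ or $o\not\sim b$, which is transitivity.

Let $c$ be the first node of a class in a topological order, and let $c'$ be another node of the class. No path ending at $c$ contains $c'$. Let $p$ be the predecessor of $c'$ on a path from $r$. If $p=r$, or if $(r;p,c)$ were a fork, the edge $p\to c'$ would yield a fork $(r;c',c)$. So $p$ lies in the class. Repeating this leads from $c'$ to $c$ within the class. $\square$

**Proof of Theorem 1.** A path in $G$ between $U_1$ and $U_2$ passes through $V_0$, so its first node is upstream. By 3(a), the sets $U_1$ and $U_2$ cannot both contain a node that is not upstream. Exchanging the indices if necessary and using 3(a) again, we may assume:

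> $(*)$ Every node of $U_1$ is upstream, and has a path in $G$ to every node of $U_2$ that is not upstream.

Put $s(z)=1$ for $z\in S_1$ and $s(z)=2$ for all other nodes of $G$. When $z$ is fixed, write $s=s(z)$ and $t=3-s$. Then $z\in V_s$, and $z\notin S_t$ by 3(b).

**Step 1: The model.** By (S3), the observational law of $M_i$ on $V_0$ is concentrated on $D^{M_0}$. Condition 2 thus makes the domain maps of $f_i$ bijective, and we treat them as identities. A shared node outside $S_i$ has all its $M_i$-parents in $V_0$. Lemma 4.1 for $f_i$ gives

$$k_z^{M_i}=k_z^{M_0}\qquad\text{for }z\in V_0\setminus S_i.\tag{7.1}$$

Define $k^P_z=k_z^{M_s}$. By (7.1), this is the assignment in the theorem. For shared $z$, minimality, (7.1) and (S1) give $\mathrm{pa}_{M_t}(z)=\mathrm{pa}_{M_0}(z)\subseteq\mathrm{pa}_{M_s}(z)$. So every node $z$ has the same parents in $G$ as in $M_s$, and $P$ is a CBN with minimal graph $G$.

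**Step 2: The inclusions.** The inclusion $M_i\to P$ satisfies (S1), and it satisfies (S2) by condition 1. We check the criterion of Lemma 4.1 at $z\in V_i$.

If $i=s$, all parents of $z$ lie in $V_i$, so $k_z^{P|V_i}=k_z^P=k_z^{M_i}$. If $i=t$, then $z$ is shared and the nodes outside $V_i$ are those of $U_s$. These have the same outgoing edges in $P$ as in $M_s$, and they and $z$ carry their $M_s$-mechanisms. Lemma 4.1 for $f_s$ and (7.1) now give

$$k_z^{P|V_i}=k_z^{M_s|V_0}=k_z^{M_0}=k_z^{M_i}.$$

Both inclusions are therefore morphisms, and they agree on $M_0$.

**Step 3: The mediating map is injective.** Let $e_i:M_i\to X$ be a cocone. The maps $e_1,e_2$ agree on shared nodes and their values, so they extend uniquely to node and domain maps on $P$. The domain maps are injective, and the node map $\alpha$ preserves edges and is injective on each $V_i$.

Suppose $\alpha(v_1)=\alpha(v_2)$ with $v_i\in U_i$. A path in $G$ between $v_1$ and $v_2$ would give a cycle in $X$, so both are upstream by 3(a). A path in $G_i$ from $v_i$ to $V_0$ first meets $V_0$ at some $o_i\in S_i$, and $o_1\ne o_2$ by 3(b). Then $\alpha(v_1)$ has the two $\alpha(V_0)$-gates $\alpha(o_1)$ and $\alpha(o_2)$. This contradicts Lemma 4.1 for $M_0\to X$.

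We may thus regard $G$ as a subgraph of the graph of $X$, and the domain maps as inclusions. It remains to check (S2) and (S3) for $P\to X$.

**Step 4: Forks.** A fork of $X$ with both tips in one $V_i$ is a fork of $G_i$, by (S2) for $e_i$. So let $(r;a,b)$ be a fork of $X$ with $a\in U_1$ and $b\in U_2$.

We first show that $G$ has paths from $r$ to both tips. By $(*)$, there is a path $a\rightsquigarrow o$ with $o\in V_0$. By Lemma 7.3, one of $(r;a,o)$ and $(r;o,b)$ is a fork of $X$.

- In the first case it is a fork of $G_1$, so $r\rightsquigarrow a$ in $G$.
- In the second case $G_2$ contains a path $\pi:r\rightsquigarrow o$, which avoids $a\notin V_2$. Let $y$ be the last node of the leg $r\rightsquigarrow a$ that lies on $\pi$. Then $y\ne a$, and $y\ne o$ by acyclicity. So $(y;a,o)$ is a fork of $X$, hence of $G_1$, and $r\rightsquigarrow y\rightsquigarrow a$ in $G$.

If $b$ is upstream, the same argument with the sides exchanged gives $r\rightsquigarrow b$ in $G$. Otherwise $(*)$ gives $r\rightsquigarrow a\rightsquigarrow b$ in $G$.

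Now suppose that $(r;a,b)$ is not a fork of $G$. By Lemma 7.3 for $G$, the class containing $a$ and $b$ is connected, so it contains a node $o'\in V_0$. Neither $(r;a,o')$ nor $(r;o',b)$ is a fork of $G$. Each has its tips in one $V_i$, so neither is a fork of $X$. By transitivity in $X$, neither is $(r;a,b)$, a contradiction. This proves (S2).

**Step 5: Mechanisms.** Fix $z\in V_P$. We claim that, in $X$, no $v\in U_t$ has $V_s$-gate $z$.

If $v$ is upstream, its path in $G_t$ to $V_0$ shows that its unique $V_s$-gate lies in $S_t$, whereas $z\notin S_t$.

If $v$ is not upstream, then $t=2$ and $z\in S_1$. We show that $z\rightsquigarrow v$, which excludes a path $v\rightsquigarrow z$. For $z\in U_1$ this is $(*)$. Otherwise $z$ is shared and has a parent $u\in U_1$, so $z$ is the unique $V_2$-gate of $u$. The path $u\rightsquigarrow v$ given by $(*)$ must then pass through $z$. This proves the claim.

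Since $V_P=V_s\cup U_t$, the claim shows that a path first meets $V_s$ at $z$ exactly when it first meets $V_P$ at $z$. So $H_z$ is the same for $V_s$ and for $V_P$. By Lemma 4.1 for $e_s$,

$$k_z^{X|V_P}=k_z^{X|V_s}=k_z^{M_s}=k_z^P\qquad\text{on }D^P.$$

Lemma 4.1 now gives (S3) for $P\to X$. Hence $P$ is the pushout. $\square$

**Proof of Theorem 2.** Each node set involved is the concatenation of its fibers over $V_3$, in the order of $V_3$. A map over $V_3$ is therefore monotone if it is monotone on each fiber. When $c$ is fixed, write $d=d(c)$.

**Step 1: The cone.** Checking over each $c$ shows that $\pi_j$ is a monotone surjection, that $\theta_j$ is a product of surjections along $\pi_j$, and that $f_1p_1=f_2p_2$. For $u\in F_c$, the kernel $K_u^P$ depends only on nodes whose $\pi_d$-image precedes $u$. Such nodes precede $u$ in $P$, so $P$ is an ordered CBN.

We check (A) for $p_j$ at the nodes over $c$. If $j=d$, it is the definition of $K^P_u$. If $j\ne d$, the only node is $c$ itself. Multiplying the mechanisms in $F_c$ gives $K^P_{F_c}=K^{M_d}_{F_c}\circ\theta_d$. Using (A) for $f_d$ and then for $f_j$,

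$$(\theta_{j,c})_*K^P_{F_c}
=(\tau_{d,c})_*K^{M_d}_{F_c}\circ\theta_d
=K_c^{M_3}\circ\tau_d\theta_d
=K_c^{M_3}\circ\tau_j\theta_j
=K_c^{M_j}\circ\theta_j.$$

By Lemma 4.2, $p_j$ is an abstraction.

**Step 2: Universal property.** Let $e_j=(\alpha_j,\beta_j):X\to M_j$ be a cone. Over $c$, the map $p_d$ is the identity, so a mediating map $m=(\alpha,\beta)$ must equal $e_d$ there. This prescription defines a monotone surjection $\alpha$ and surjective components $\beta_u=\beta_{d,u}$ for $u\in F_c$. For $j\ne d$ we have $p_jm=f_de_d=f_je_j=e_j$ over $c$. So $p_jm=e_j$ for both $j$. Finally, for $u\in F_c$, (A) for $e_d$ gives

$$(\beta_u)_*K^X_{\alpha^{-1}(u)}=K^{M_d}_u\circ\beta_d=K_u^{M_d}\circ\theta_d\beta=K_u^P\circ\beta.$$

By Lemma 4.2, $m$ is an abstraction. $\square$

**Proof of Theorem 3.**

**Step 1: The quotients.** The fibers of $\eta_1$ and $\eta_2$ are intervals. Each fiber of $q$ is a union of such intervals linked by overlaps, so it is an interval too. This defines the order on $V_P$. A map between total orders is monotone if its precomposition with a monotone surjection is monotone. In particular, the surjections $g_i$ are monotone.

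We will use the following observation twice.

> $(**)$ A function on $D^{M_0}$ that factors through $\tau_1$ and through $\tau_2$ factors uniquely through $\rho$. If it ignores the block $q^{-1}(u)$, the induced function ignores the coordinate $u$.

Indeed, if $\rho(x)=\rho(x')$, we can pass from $x$ to $x'$ one block at a time, by moves that each preserve $\tau_1$ or $\tau_2$. No such move changes the function. The remaining assertions hold because $\rho$ is a product of surjections.

**Step 2: The cocone.** Apply (A) for $f_i$ with $T=g_i^{-1}(u)$, and push forward along $\lambda_{i,u}$:

$$(\rho_u)_*K^{M_0}_{q^{-1}(u)}=(\lambda_{i,u})_*K^{M_i}_{g_i^{-1}(u)}\circ\tau_i\qquad(i=1,2).\tag{7.2}$$

By $(**)$, the left side equals $K^P_u\circ\rho$ for a unique kernel $K_u^P$. The left side depends only on blocks before $q^{-1}(u)$, so $K^P_u$ depends only on nodes before $u$. Thus $P$ is an ordered CBN. Substituting $\rho=\lambda_i\tau_i$ and canceling the surjection $\tau_i$ turns (7.2) into

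$$K^P_u\circ\lambda_i=(\lambda_{i,u})_*K^{M_i}_{g_i^{-1}(u)}.$$

The maps $\lambda_{i,u}$ are surjective because $\rho_u$ is, so each $h_i$ is an abstraction by Lemma 4.2. Also $h_1f_1=(q,\rho)=h_2f_2$.

**Step 3: Universal property.** Let $(\alpha_i,\beta_i):M_i\to X$ be a cocone. The map $\alpha_1\eta_1=\alpha_2\eta_2$ factors uniquely as $\alpha q$, and $\alpha$ is a monotone surjection. By $(**)$, the map $\beta_1\tau_1=\beta_2\tau_2$ factors uniquely as $\beta\rho$. Each component $\beta_w$ is surjective and, again by $(**)$, depends only on the coordinates in $\alpha^{-1}(w)$.

Canceling $\eta_i$ and $\tau_i$ gives $\alpha g_i=\alpha_i$ and $\beta\lambda_i=\beta_i$. These equations determine $(\alpha,\beta)$, since $g_i$ and $\lambda_i$ are surjective. For $w\in V_X$, apply (A) for $h_1$ and then for $(\alpha_1,\beta_1)$:

$$(\beta_w)_*K^P_{\alpha^{-1}(w)}\circ\lambda_1
=(\beta_{1,w})_*K^{M_1}_{\alpha_1^{-1}(w)}
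=K^X_w\circ\beta\lambda_1.$$

Cancel $\lambda_1$. By Lemma 4.2, $(\alpha,\beta)$ is an abstraction, so $P$ is the pushout.

**Agreement with ED's formula.** ED's preliminary parent set $S$ of $u$ consists of the nodes $u'\ne u$ such that $u'\to u$ is the image of an edge of $M_1$ or $M_2$. Since $h_1$ is an abstraction, $S$ contains $\mathrm{pa}_P(u)$. So the mechanism of $P$ at $u$ is the law of $u$ under an intervention on $S$. By (A) for $(q,\rho)$, its value at $\rho_S(b)$ is the $\rho_u$-image of the law of $q^{-1}(u)$ in $M_0$ under $\mathrm{do}(q^{-1}(S)=b)$. This is their Eq. (5.2), and by minimality the graph of $P$ is their pruned graph. $\square$
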